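# The Exact Value of Feedback in Sparse Online Multiple Testing

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how much power an online multiple testing procedure can gain from learning the true states of past hypotheses. The signals are sparse and Gaussian. They may follow any temporal pattern and depend on covariates in any way, and their law need not be known. Every procedure must control the false discovery rate (FDR) and the marginal FDR (mFDR) in finite samples. Let $r(\varepsilon)$ be the normalized signal strength needed to miss at most a fraction $\varepsilon$ of the non-nulls. We prove that
$$r_{\rm full}(\varepsilon)\le r_{\rm bandit}(\varepsilon)=r_{\rm none}(\varepsilon)\le\frac1\varepsilon\int_0^\varepsilon r_{\rm full}(u)\,du,$$
and that every pair of curves allowed by these inequalities occurs. Thus no form of feedback lowers the boundary for consistent recovery, although full feedback can be decisive at any smaller power. We also show that every procedure with bandit feedback is nearly matched by one without feedback, on all signal patterns at once. Finally, we find the sharp exchange rate between audited labels and signal strength.

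## 1 Introduction

Monitoring and screening systems must act on each case as it arrives. Online multiple testing (Foster and Stine, 2008) models this by a stream of $p$-values $p_1,p_2,\dots$ with hidden labels $\theta_t\in\{0,1\}$, where $\theta_t=1$ marks a non-null. At time $t$ the analyst either rejects ($\delta_t=1$) or does not ($\delta_t=0$). With $R(t)=\sum_{j\le t}\delta_j$ and $V(t)=\sum_{j\le t}\delta_j(1-\theta_j)$, the usual error rates are
$$\operatorname{FDR}(t)=\mathbb E\Big[\frac{V(t)}{1\vee R(t)}\Big],\qquad \operatorname{mFDR}(t)=\frac{\mathbb E V(t)}{\mathbb E[1\vee R(t)]}.$$

Lu et al. (2025) observed that labels often become known afterwards, either for all hypotheses (full feedback) or for the rejected ones (bandit feedback). Their generalized alpha-investing with feedback (GAIF) refunds the wealth spent on confirmed non-nulls, and so improves on LORD++ and SAFFRON. This shows that particular procedures benefit from feedback. It does not say whether a better procedure could have done as well without it.

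The distinction matters because labels can do more than refund wealth. They can show where later signals will be.

- **Bursts of anomalies.** One confirmed fault predicts further faults.
- **Screening with covariates.** Labels show which kinds of candidate tend to succeed.
- **Audits.** Checking cases that were not flagged can uncover a pattern the tests missed.

This leads to our question: *over all procedures and all signal structures, exactly how much power can feedback add?*

### 1.1 Our contributions

- **Optimal allocation of $\alpha$-wealth.** Forecast-based alpha-investing (FAI) turns any forecast of the labels into a procedure with finite-sample FDR and mFDR control. With the Bayes forecast, its power is asymptotically optimal (Theorems 1 and 2).
- **The exact range of the gain.** Our main result characterizes all pairs of testing boundaries, with and without feedback, that a signal structure can have (Theorem 3).
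- **Partial feedback.** Bandit feedback can be removed from any valid procedure at a small, explicit cost that is uniform over patterns and signal strengths (Theorem 4). Auditing $B$ labels per non-null is worth at most $\log B$ nats of signal to first order, and we give the sharp trade-off (Theorem 5).

### 1.2 Related works

**Online testing with feedback.** Besides Lu et al. (2025), Humbert et al. (2025) obtain pathwise error bounds and convergence to oracle rules. Lu et al. (2026) control a moving-window error rate. Gollapudi et al. (2026) and Gu et al. (2026) study selection under partial feedback. To our knowledge, no earlier work characterizes the gap between the best procedure with feedback and the best procedure without it.

**Optimal power without feedback.** The closest result is that of Chen and Arias-Castro (2017). They show that LORD attains the offline boundary when sparse non-nulls are placed at random. Abraham et al. (2024) find the sharp offline boundary for unstructured signals. Sun and Cai (2009) and Gang et al. (2023) exploit structure through posterior probabilities, as our forecasts do. Ao et al. (2024) and Hao et al. (2026) study regret criteria.

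**Sources of the techniques.** The validity argument for FAI is that of LOND (Javanmard and Montanari, 2015), in the form used by Xu and Ramdas (2024) and, with predictable weights, by Zhang et al. (2025). Xu and Ramdas also randomize the test levels. Bounding the value of side information by its description length follows Barron and Cover (1988). Corollary 3.1 is an analogue of Shannon's (1956) theorem that feedback does not increase the capacity of a memoryless channel.

The running average in Theorem 3 is the maximal transform of Hardy and Littlewood (1930). The same two-sided bound describes the possible maxima of a martingale with a given terminal law (Blackwell and Dubins, 1963; Kertz and Rösler, 1990). Our converse uses random hashing in the spirit of Impagliazzo et al. (1989).

### 1.3 Organization of the paper

Section 2 sets up the problem and analyzes FAI. Section 3 treats full feedback, Section 4 treats partial feedback, and Section 5 discusses the scope of the results. All proofs are in Appendix A.

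## 2 Forecast-Based Alpha-Investing (FAI)

### 2.1 Setup: structures, feedback and validity

Fix a horizon $T\ge3$ and a level $\alpha\in(0,1/2]$. Hypothesis $t$ has a covariate $x_t$ in a finite set, whose size plays no role. We call $(x,\theta)=(x_t,\theta_t)_{t\le T}$ a *pattern* and write $|\theta|=\sum_t\theta_t$.

Given the pattern, the $p$-values are independent. They are uniform when $\theta_t=0$ and have a nonincreasing density $f$ when $\theta_t=1$. In the *Gaussian model*,
$$p_t=\Phi(-Z_t),\qquad Z_t\sim N(\mu\theta_t,1),\qquad \mu>0.$$

A *structure* $\mathcal P$ is a nonempty convex set of laws of patterns, all having the same mean $\mathbb E|\theta|=k\ge1$. A single law gives a Bayesian problem. The set of all laws on a class $\Theta$ of patterns with $k$ non-nulls gives a minimax problem. For example, $\Theta$ may consist of the patterns whose labels are determined from the covariates by an unknown member of a given family of classifiers.

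A procedure holds an independent random seed. At time $t$ it sees $x_t$, then $p_t$, and then chooses $\delta_t$. Afterwards it learns:

- nothing, in the regime **none**;
- the label $\theta_t$ if $\delta_t=1$, in the regime **bandit**;
- the label $\theta_t$ always, in the regime **full**.

Its *history* at time $t$ is everything it holds just before seeing $p_t$. Delayed versions of these regimes lie between none and their instant versions.

**Definition 2.1 (Validity).** A procedure is *valid* if $\operatorname{FDR}(t)\le\alpha$ and $\operatorname{mFDR}(t)\le\alpha$ for all $t\le T$, for every fixed pattern and every law of the $p$-values under which each null $p_t$ is super-uniform given $p_{1:t-1}$.

Validity therefore does not rely on $\mathcal P$, on $f$ or on independence. The mFDR condition excludes devices such as rejecting everything with probability $\alpha$. In our model it gives $\mathbb EV(T)\le\alpha(\mathbb EV(T)+k+1)$, so
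$$\mathbb EV(T)\le2k,\qquad \mathbb ER(T)\le3k.\tag{1}$$
This is the only consequence of validity that our lower bounds use.

The *miss rate* of a procedure under a law $\pi$ is $k^{-1}\mathbb E_\pi\sum_t\theta_t(1-\delta_t)$, which is one minus its power. For a regime $\bullet$, let $M_\bullet(\mathcal P)$ be the infimum, over valid procedures, of the worst miss rate over $\pi\in\mathcal P$. Throughout,
$$\lambda=\log(T/k),\qquad \Lambda=\log(1+T),\qquad c=\Lambda^3/\alpha.$$

### 2.2 Allocating $\alpha$-wealth by forecasting

FAI tests each hypothesis at a level proportional to its forecast probability of being non-null. When wealth is short, it skips tests at random and leaves the level unchanged.

**Algorithm 1 (FAI).** Set $Q_0=1$. For $t=1,\dots,T$:

1. Form a forecast $q_t\in[0,1]$ from $x_{1:t}$, $p_{1:t-1}$ and the labels received.
2. Set $Q_t=Q_{t-1}+q_t$ and $\rho_t=\min\{1,\ \Lambda^2(1\vee R(t-1))/Q_t\}$.
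3. Draw an independent uniform variable $U_t$. Reject if $p_t\le q_t/c$ and $U_t\le\rho_t$.

**Theorem 1 (Online FDR and mFDR control for FAI).** *For any forecasts:*

*(a) FAI is valid.*

*(b) Under any joint law of $(x,\theta,p)$, the expected number of times with $p_t\le q_t/c$ but $\delta_t=0$ is at most $3\,\mathbb EQ_T/\Lambda$.*

### 2.3 Optimal power

Fix a law $\pi$. For a sequence $(A_t)$ of random variables, put
$$\mathbb E_*[A]=\frac1k\sum_t\mathbb E[\theta_tA_t].$$
This defines a probability $\mathbb P_*$, which describes a typical non-null. The *evidence* at time $t$ is $Y_t=\log(1/p_t)$, and the *surprisal* of a forecast $q_t$ is $S_t=\log(1/q_t)$. We write $S^{\rm none}$ and $S^{\rm full}$ for the surprisals of
$$q_t^{\rm none}=\mathbb P(\theta_t=1\mid x_{1:t},p_{1:t-1}),\qquad q_t^{\rm full}=\mathbb P(\theta_t=1\mid x_{1:t},\theta_{1:t-1}).$$
In each of these two regimes, this is the conditional probability of $\theta_t=1$ given the history. Any forecast that is a conditional probability of $\theta_t=1$ satisfies $\mathbb E\sum_tq_t=k$ and
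$$\mathbb P_*(S>\lambda+\tau)=\frac1k\sum_t\mathbb E\big[q_t\,\mathbb I\{q_t<e^{-\lambda-\tau}\}\big]\le e^{-\tau}.\tag{2}$$

**Theorem 2 (Evidence against surprisal).**

*(a) Let $\mathcal G_t$ be $\sigma$-fields such that $p_t$ is independent of $\mathcal G_t$ given $\theta_t$. Let $S_t$ be the surprisal of $\mathbb P(\theta_t=1\mid\mathcal G_t)$. For every $\tau\ge1$, any valid procedure whose history at time $t$ is contained in $\mathcal G_t$ has miss rate at least*
$$\mathbb P_*(Y<S-\tau)-4e^{-\tau}.$$

*(b) For $\bullet\in\{{\rm none},{\rm full}\}$, FAI with forecasts $q^\bullet$ has miss rate at most*
$$\mathbb P_*(Y<S^\bullet+\log c)+6/\Lambda.$$

So a non-null can be found essentially when its evidence exceeds its surprisal. In the Gaussian model with $\mu\ge2$, take $\tau=1+\log\mu$. By Lemma 1(b) below, the two bounds then differ by $O(\log(c\mu)/\mu+1/\Lambda)$. Hence FAI is asymptotically optimal for every $\pi$ when $T\to\infty$ and $\mu/\log\log T\to\infty$. In this regime it answers the question about optimal wealth allocation raised in Remark 3.1 of Lu et al. (2025).

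## 3 The Value of Full Feedback

### 3.1 Testing boundaries

Consider a sequence of problems $(T_n,k_n,\mathcal P_n)$ in the Gaussian model, with $\alpha$ fixed.

**Assumption 1 (Sparsity).** $\lambda_n/\log\log T_n\to\infty$.

This holds, for example, when $k_n=T_n^{1-\beta}$ with $\beta\in(0,1]$ and $T_n\to\infty$. It implies $\lambda_n\to\infty$ and $\log c=o(\lambda_n)$. We parametrize the signal by $\mu^2=2r\lambda_n$ and let $m_\bullet(r)=\limsup_nM_\bullet(\mathcal P_n)$ at that signal strength.

**Definition 3.1 (Boundary).** For $\varepsilon\in[0,1)$, let
$$r_\bullet(\varepsilon)=\sup\{r>0:m_\bullet(r)>\varepsilon\},\qquad\sup\emptyset=0.$$

Power $1-\varepsilon$ is asymptotically attainable at every $r>r_\bullet(\varepsilon)$. The function $r_\bullet$ is nonincreasing and right-continuous. Its value at $0$ is the boundary for consistent recovery. For i.i.d. labels without covariates, every surprisal equals $\lambda$, so all boundaries equal the classical value $1$.

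### 3.2 The exact range

**Theorem 3 (Characterization of the value of feedback).** *Suppose Assumption 1 holds.*

*(a) For every sequence of structures, the boundaries take values in $[0,1]$, and for all $\varepsilon\in(0,1)$,*
$$r_{\rm full}(\varepsilon)\le r_{\rm bandit}(\varepsilon)=r_{\rm none}(\varepsilon)\le\frac1\varepsilon\int_0^\varepsilon r_{\rm full}(u)\,du.$$

*(b) Conversely, let $g,G:[0,1)\to[0,1]$ be nonincreasing and right-continuous, with*
$$g(\varepsilon)\le G(\varepsilon)\le\frac1\varepsilon\int_0^\varepsilon g(u)\,du\qquad\text{for all }\varepsilon\in(0,1).$$
*If the $k_n$ are integers tending to infinity, there are structures with $r_{\rm full}=g$ and $r_{\rm none}=G$. They need no covariates, and they can be taken to be either Bayesian or minimax.*

Letting $\varepsilon\downarrow0$ in part (a) gives the following.

**Corollary 3.1 (Consistent recovery).** *For every sequence of structures, $r_{\rm full}(0)=r_{\rm none}(0)$.*

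For example, let $\Theta_n$ be any class of patterns with $k_n$ non-nulls on which some valid procedure with full feedback has uniformly vanishing miss rate at strength $r$. Then a valid procedure that never sees a label does the same at every $r'>r$.

**Example (Bursts).** Split the stream into blocks of fixed length $m$. Independently, each block is entirely non-null with probability $e^{-\lambda}$ and entirely null otherwise.

With full feedback, the surprisal is $\lambda$ at the start of a burst and $0$ afterwards. Without feedback, the posterior log-odds at the $j$th member of a burst are $-\lambda+(j-1)r\lambda+o_P(\lambda)$. That member is therefore found if $r>1/j$ and missed if $r<1/j$. Theorem 2 gives
$$r_{\rm full}(\varepsilon)=\mathbb I\{\varepsilon<1/m\},\qquad r_{\rm none}(\varepsilon)=\frac1{\lfloor m\varepsilon\rfloor+1}.$$
The upper bound in Theorem 3(a) is approached as $\varepsilon\uparrow j/m$, for each $j$. For $m=10$, power $0.9$ needs $r\ge1/2$ without feedback, while any $r>0$ suffices with it. For power $0.95$ the boundary is $1$ in both cases.

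The upper bound rests on a finite-sample inequality that does not use Gaussianity.

**Proposition 3.1.** *For every law $\pi$, every density $f$ and every $\eta\in(0,1)$,*
$$(1-\eta)\,\mathbb E_*\big(Y\wedge S^{\rm none}-S^{\rm full}\big)_+\le(1+\eta)\,\mathbb E_*\big(S^{\rm full}-Y\big)_++5/\eta.$$

The left side measures the advantage given by past labels. The right side measures the evidence lacking at those non-nulls that are missed even with feedback. A label is informative mainly when it corrects a miss, so a procedure that rarely misses has little to learn from labels.

**Remark 3.1.** The comparison of $r_{\rm full}$ with $r_{\rm none}$ in Theorem 3(a), and hence Corollary 3.1, uses only two properties of the alternatives: $f$ is nonincreasing, and non-null evidence satisfies $Y/\lambda\to r$ in $L^1$. It holds for any family of alternatives with these properties.

## 4 The Value of Partial Feedback

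### 4.1 Bandit feedback

Equality of the boundaries leaves open whether bandit feedback helps on favorable patterns, at finer scales, or in adapting to an unknown $\mu$. The next result bounds all three gains. Let $D(x,\theta,\mu)$ be the expected number of true discoveries on a fixed pattern in the Gaussian model.

**Theorem 4 (Removing bandit feedback).** *There is a universal constant $C$ with the following property. Let $2\le\mu_0\le T$. For every valid procedure with bandit feedback, there is a valid procedure without feedback whose expected number $D'$ of true discoveries satisfies*
$$D'(x,\theta,\mu)\ge D(x,\theta,\mu)-C\Big(\frac{\log(c\mu_0)}{\mu_0}+\frac1\Lambda\Big)|\theta|-C\Lambda$$
*simultaneously for all patterns $(x,\theta)$ and all $\mu\in[\mu_0,T]$.*

For fixed $\alpha$ and $\mu_0$ of order $\sqrt{\log T}$, the loss is a fraction $O(\log\log T/\sqrt{\log T})$ of the non-nulls, plus $O(\log T)$ discoveries.

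### 4.2 Audits

In the regime **audit**, a procedure may, after each decision, request the labels of any hypotheses it has already decided. It may choose them adaptively, one at a time. The expected number of requests must be at most $B_nk_n$ under each $\pi\in\mathcal P_n$, where $B_n\ge1$. By (1), every valid bandit procedure is an audit procedure with $B_n=3$.

**Theorem 5 (Exchange rate between labels and signal).** *Suppose Assumption 1 holds and $\log B_n/\lambda_n\to b\in[0,\infty)$. Then, for $0<\varepsilon\le\varepsilon'<1$,*
$$r_{\rm none}(\varepsilon')\le r_{\rm audit}(\varepsilon)+b\,\frac{\varepsilon}{\varepsilon'}.\tag{3}$$
*The bound is sharp. Given $\varepsilon\in(0,1)$ and $a,b>0$ with $a+b\le1$, there are problems and budgets for which $r_{\rm audit}(\varepsilon)=a$ and (3) is an equality for every $\varepsilon'\in[\varepsilon,1)$.*

Taking $\varepsilon'=\varepsilon$ shows that $B$ labels per non-null reduce the required value of $\mu^2/2$ by at most $\log B+o(\lambda)$. In particular, $(T/k)^{o(1)}$ labels per non-null leave every boundary unchanged, however they are chosen.

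## 5 Concluding Remarks

For sparse signals with independent noise, the first-order value of feedback lies in predicting later non-nulls. That value comes from the labels of missed signals, and Theorem 3 describes exactly how large it can be.

These results do not cover dense streams with weak signals, where constant factors in the test levels matter. The gains reported by Lu et al. (2025) belong to that regime and are consistent with ours. We also impose no computational limits. The procedures without feedback use Bayes filters for least favorable priors, so feedback may still make optimal power much cheaper to reach. Quantifying that advantage, and allowing dependent noise, are natural next problems.

## Appendix A. Technical Details

We drop the index $n$ when no confusion can arise.

### A.1 Auxiliary lemmas

**Lemma 1.** *Let $Y=-\log\Phi(-Z)$ with $Z\sim N(\mu,1)$.*

*(a) If $\mu^2=2r\lambda$ with $r>0$ fixed and $\lambda\to\infty$, then $Y/\lambda\to r$ in $L^1$.*

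*(b) Let $\mu\ge\mu_0\ge2$ and $\kappa=2(1+\sqrt{2\log\mu_0})/\mu_0$. There is an interval $I$ with $\mathbb P(Y\notin I)\le3/\mu_0$ such that the density of $Y$ at each $y\in I$ is at most $\min\{1/\mu_0,\ \kappa\,\mathbb P(Y>y)\}$.*

*Proof.* The derivative of $y(z)=-\log\Phi(-z)$ is the normal hazard rate $h(z)=\Phi'(z)/\Phi(-z)$. The standard Mills ratio bounds give $z\le h(z)\le z_++1$. Hence $z_+^2/2\le y(z)\le z_+^2/2+z_++\log2$, which proves (a).

For (b), let $I$ be the image under $y$ of $[\mu/2,\ \mu+\sqrt{2\log\mu_0}]$. Then $\mathbb P(Y\notin I)\le e^{-\mu^2/8}+1/\mu_0\le3/\mu_0$. The density of $Y$ at $y(z)$ is
$$\frac{\Phi'(z-\mu)}{h(z)}=\frac{h(z-\mu)}{h(z)}\,\mathbb P(Y>y(z)).$$
On this range $h(z)\ge\mu_0/2$, $\Phi'\le1/2$ and $h(z-\mu)\le1+\sqrt{2\log\mu_0}$. Both bounds follow. ∎

**Lemma 2.** *Let $\mathcal K\subset\mathbb R^d$ be nonempty, bounded and convex, and let $\Pi$ be a nonempty convex set of probability vectors. Then*
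$$\inf_{v\in\mathcal K}\sup_{\pi\in\Pi}\langle\pi,v\rangle=\sup_{\pi\in\Pi}\inf_{v\in\mathcal K}\langle\pi,v\rangle.$$
*In particular, $M_{\rm none}(\mathcal P)=\sup_{\pi\in\mathcal P}M_{\rm none}(\{\pi\})$.*

*Proof.* A bilinear function on a product of two convex sets, one of them compact, satisfies the minimax equality (Sion, 1958). Apply this to the closure of $\mathcal K$. By continuity, taking the closure changes neither side.

Choosing at random between two valid procedures gives a valid procedure, because $\operatorname{FDR}(t)$ and $\mathbb EV(t)-\alpha\mathbb E[1\vee R(t)]$ are linear in the mixing weights. So the vectors of expected numbers of misses, indexed by the finitely many patterns, form a bounded convex set. ∎

The next lemma is the main tool. Suppose that $p_t$ is uniform given $x_{1:t}$, $p_{1:t-1}$ and $\theta_t=0$. An observer with an independent seed sees $x_1,p_1,x_2,p_2,\dots$ in order. In between, it receives a bounded number of finite-valued messages. Whether a message arrives at a given moment is determined by what it has seen.

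A *code* assigns a probability distribution to each message just before it arrives, using only what has been seen. Its *length* $\ell$ is the sum of the negative logarithms of the probabilities assigned to the realized messages.

**Lemma 3.** *Let $q_t\in[0,1]$ be any function of what the observer has seen before $p_t$, with $\mathbb E\sum_tq_t=k$, and let $S$ be its surprisal. For every code and every $\eta\in(0,1)$,*
$$(1-\eta)\,\mathbb E_*\big(Y\wedge S^{\rm none}-S\big)_+\le\mathbb E\ell/k+2/\eta.$$

*Proof.* We may assume $\mathbb E\ell<\infty$. Write $q_t^0=q_t^{\rm none}$ and set
$$\varphi_t(u)=(1-\eta)\log_+\frac{q_t}{u\vee q_t^0},\qquad W=\exp\sum_t\big\{\varphi_t(p_t)-2q_t/\eta\big\}.$$
Define a second probability $\mathbb Q$. The seed and $(x,p)$ keep their law, but each message is drawn from the code with fresh randomness.

Under $\mathbb Q$ the messages carry no additional information about $p_t$. So, given all that has been seen, the law of $p_t$ is a mixture of the uniform law, with weight $1-q_t^0$, and some other law, with weight $q_t^0$. If $q_t\le q_t^0$, then $\varphi_t=0$. Otherwise the conditional mean of $e^{\varphi_t(p_t)}-1$ is at most
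$$\int_0^{q_t}(q_t/u)^{1-\eta}\,du+(q_t^0)^\eta q_t^{1-\eta}\le q_t/\eta+q_t\le2q_t/\eta.$$
Since $1+z\le e^z$, successive conditioning gives $\mathbb E_{\mathbb Q}W\le1$.

Now fix the seed and $(x,p)$. The possible message sequences $w$ are the leaves of a finite tree. The leaf $w$ has conditional probability $e^{-\ell(w)}$ under $\mathbb Q$, and at most $1$ under the true law. Therefore
$$\mathbb E[We^{-\ell}]\le\mathbb E\sum_wW(w)e^{-\ell(w)}=\mathbb E_{\mathbb Q}W\le1.$$
Jensen's inequality gives $\mathbb E\sum_t\varphi_t(p_t)\le\mathbb E\ell+2k/\eta$. Each $\varphi_t$ is nonnegative, so we may keep only the terms with $\theta_t=1$. Dividing by $k$ finishes the proof. ∎

We will use one particular code for labels. Given a level $v\in[0,1]$ and a $p$-value $u$, it assigns to the label $1$ the probability
$$\beta(v,u)=\tfrac12\min\{1,v/u\}^{1+\eta}.$$
Since $-\log(1-\beta)\le2\beta$ for $\beta\le1/2$, we have
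$$-\log\beta(v,u)=\log2+(1+\eta)\Big(\log\frac uv\Big)_+,\qquad\int_0^1-\log\{1-\beta(v,u)\}\,du\le v+\frac v\eta\le\frac{2v}\eta.\tag{4}$$

### A.2 Proof of Theorem 1

(a) Put $w_t=q_t/(\Lambda Q_t)$. Since $q_t/Q_t\le\log(Q_t/Q_{t-1})$ and $Q_T\le1+T$, we have $\sum_tw_t\le1$. For a fixed pattern and a null index $j$,
$$\mathbb E[\delta_j\mid p_{1:j-1},U_{1:j-1}]\le\rho_jq_j/c\le\alpha w_j\,(1\vee R(j-1)).$$
Summing over null $j\le t$ gives $\mathbb EV(t)\le\alpha\,\mathbb E[1\vee R(t)]$. The same bound gives
$$\operatorname{FDR}(t)\le\mathbb E\sum_{j\le t:\,\theta_j=0}\frac{\delta_j}{1\vee R(j-1)}\le\alpha\,\mathbb E\sum_jw_j\le\alpha.$$

(b) Let $I_t=\mathbb I\{p_t\le q_t/c\}$ and $z_t=Q_t/\{\Lambda^2(1\vee R(t-1))\}$. Then $\rho_t=\min\{1,1/z_t\}$, so $1-\rho_t\le\rho_tz_t$. As $U_t$ is independent of $(I_t,z_t)$,
$$\mathbb E[I_t-\delta_t]=\mathbb E[I_t(1-\rho_t)]\le\mathbb E[I_t\rho_tz_t]=\mathbb E[\delta_tz_t].$$
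Sum over $t$, using $Q_t\le Q_T$ and $\sum_t\delta_t/(1\vee R(t-1))\le2+\log T\le3\Lambda$. ∎

### A.3 Proof of Theorem 2

(a) Let $q_t=\mathbb P(\theta_t=1\mid\mathcal G_t)$. Given $\mathcal G_t$, the procedure rejects when $p_t$ lies in some Borel set $A_t$, of Lebesgue measure $|A_t|$. The event $Y_t<S_t-\tau$ is the event $p_t>e^\tau q_t$. It is empty unless $q_t<e^{-\tau}<1/2$.

A nonincreasing density satisfies $f(u)\le1/u$. Hence
$$\begin{aligned}\mathbb P(\theta_t=\delta_t=1,\ p_t>e^\tau q_t\mid\mathcal G_t)&=q_t\int_{A_t\cap(e^\tau q_t,1]}f\\&\le2e^{-\tau}(1-q_t)|A_t|=2e^{-\tau}\,\mathbb P(\theta_t=0,\delta_t=1\mid\mathcal G_t).\end{aligned}$$
Summing and using (1) gives $\mathbb P_*(\delta=1,\ Y<S-\tau)\le4e^{-\tau}$, which implies the claim.

(b) The condition $p_t\le q_t/c$ is equivalent to $Y_t\ge S_t+\log c$. Apply Theorem 1(b) with $\mathbb EQ_T=1+k\le2k$. ∎

### A.4 Proof of Proposition 3.1

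Apply Lemma 3 with the labels as messages and $q=q^{\rm full}$. Code $\theta_t$ by $\beta(q_t^{\rm full},p_t)$. Given $\theta_t=0$, the value $p_t$ is uniform and independent of $q_t^{\rm full}$. So (4) gives
$$\mathbb E\ell/k\le\log2+(1+\eta)\,\mathbb E_*(S^{\rm full}-Y)_++2/\eta.$$
The result follows because $\log2\le1/\eta$. ∎

### A.5 Proof of Theorem 3(a)

Feedback can be ignored, so $r_{\rm full}\le r_{\rm bandit}\le r_{\rm none}$. Inequality (3) with $b=0$ and $\varepsilon'=\varepsilon$ gives $r_{\rm none}\le r_{\rm bandit}$; it is proved independently in Appendix A.8. For $r>1$, Theorem 2(b), (2) and Lemmas 1(a) and 2 give $m_{\rm none}(r)=0$. Thus all boundaries are at most $1$.

It remains to prove the upper bound. Put $a=r_{\rm full}(\varepsilon)$ and take any $r$ with $m_{\rm none}(r)>\varepsilon$. We must show that
$$\varepsilon(r-a)\le\int_0^\varepsilon\{r_{\rm full}(v)-a\}\,dv.\tag{5}$$
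The right side is nonnegative, so assume $r>a$.

By Lemma 2 and Theorem 2(b), along a subsequence there are laws $\pi_n\in\mathcal P_n$ under which, at signal strength $r$, the event
$$\mathcal E_n=\{Y<S^{\rm none}+\log c\}$$
has $\mathbb P_*$-probability at least $\varepsilon$. Let $s_n=S^{\rm full}/\lambda$ under $\pi_n$. By (2), $\mathbb E_*s_n$ is bounded.

**Step 1: the misses force large surprisals.** On $\mathcal E_n$ we have $Y\wedge S^{\rm none}\ge Y-\log c$. Apply Proposition 3.1 with $\eta=\lambda^{-1/2}$, divide by $\lambda$ and use Lemma 1(a). This gives
$$\mathbb E_*[(r-s_n)_+\mathbb I_{\mathcal E_n}]\le\mathbb E_*(s_n-r)_++o(1).$$
For every real $s$,
$$r-a\le(r-s)_++(s\wedge r-a)_+,\qquad(s\wedge r-a)_++(s-r)_+=(s-a)_+.$$
Multiply the first relation by $\mathbb I_{\mathcal E_n}$, take expectations and use the second. We obtain
$$\varepsilon(r-a)\le\mathbb E_*(s_n-a)_++o(1).\tag{6}$$

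**Step 2: the full-feedback boundary controls these surprisals.** The $\mathbb P_*$-law of $s_n$ does not depend on the signal strength. We may therefore apply Theorem 2(a), with $\tau=\sqrt\lambda$, at any strength $u'\in(0,u)$. It gives
$$\limsup_n\mathbb P_*(s_n>u)\le m_{\rm full}(u')\le\big|\{v\in(0,1):r_{\rm full}(v)\ge u'\}\big|.$$
The last inequality holds because $v<m_{\rm full}(u')$ implies $r_{\rm full}(v)\ge u'$.

Let $u'\uparrow u$ and integrate over $u>a$. The reverse Fatou lemma applies by (2), and yields
$$\limsup_n\mathbb E_*(s_n-a)_+\le\int_0^1\{r_{\rm full}(v)-a\}_+\,dv=\int_0^\varepsilon\{r_{\rm full}(v)-a\}\,dv.$$
Together with (6), this proves (5). ∎

### A.6 Proof of Theorem 3(b)

**Construction.** For $j=1,\dots,k$, put
$$\varepsilon_j=\frac{j-1}k,\qquad a_j=\Big\lfloor\frac{\lambda g(\varepsilon_j)}{\log2}\Big\rfloor,\qquad d_j=\Big\lfloor\frac{\lambda G(\varepsilon_j)}{\log2}\Big\rfloor.$$
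Then $a_j\le d_j$. Since $g$ is nonincreasing, $\sum_{i<j}g(\varepsilon_i)\ge k\int_0^{\varepsilon_j}g\ge(j-1)G(\varepsilon_j)$. Hence $A_j=\sum_{i<j}a_i$ satisfies
$$A_j\log2\ge(j-1)\{\lambda G(\varepsilon_j)-\log2\}.\tag{7}$$

Start the stream with $k$ consecutive blocks of lengths $2^{d_j}\le T/k$, and make all remaining hypotheses null. Identify the positions in block $j$ with $\{0,1\}^{d_j}$. The block contains exactly one non-null, at position
$$t_j=\big(K_j,\ \psi_j(K_1,\dots,K_{j-1})\big),\qquad K_j\in\{0,1\}^{a_j}.$$
The maps $\psi_j:\{0,1\}^{A_j}\to\{0,1\}^{d_j-a_j}$ are chosen below. Let $\Theta$ be the class of these patterns, and let $\pi$ make the $K_j$ independent and uniform.

We prove upper bounds uniformly over $\Theta$ and lower bounds under $\pi$. This covers both the minimax and the Bayesian structure.

**Upper bounds.** With full feedback, the earlier blocks reveal $K_1,\dots,K_{j-1}$, which leaves $2^{a_j}$ possible positions in block $j$. Run FAI with $q_t=2^{-a_j}$ on those positions and $q_t=0$ elsewhere. Set $q_t=0$ on histories inconsistent with $\Theta$. On $\Theta$ we have $\sum_tq_t=k$.

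Let $r>g(\varepsilon)$. By Lemma 1(a), $p_{t_j}\le q_{t_j}/c$ with probability tending to one, uniformly over all $j$ with $\varepsilon_j\ge\varepsilon$. There are at most $\varepsilon k+1$ other indices. Theorem 1 now gives $m_{\rm full}(r)\le\varepsilon$, so $r_{\rm full}\le g$.

Without feedback, use $q_t=2^{-d_j}$ throughout block $j$ and $q_t=0$ outside the blocks. The same argument gives $r_{\rm none}\le G$.

**A reduction for the lower bounds.** In either regime, apply Theorem 2(a) with $\tau=\sqrt\lambda$. Take $\mathcal G_t$ to be the history together with the earlier labels of the current block.

Let $\nu_j$ be the conditional law of $t_j$ given the history at the start of block $j$. It does not depend on the procedure. The forecast at time $t_j$ equals $\nu_j(\{t_j\})/\nu_j([t_j,\infty))$. Its denominator is super-uniform. Hence, with probability at least $1-e^{-\sqrt\lambda}$,
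$$S_{t_j}\ge-\log\nu_j(\{t_j\})-\sqrt\lambda.\tag{8}$$

**Lower bound with full feedback.** Here $\nu_j(\{t_j\})=2^{-a_j}$. If $0<r<g(\varepsilon)$, right-continuity provides $\varepsilon'>\varepsilon$ with $r<g(\varepsilon')$. At least $\varepsilon'k$ indices have $\varepsilon_j\le\varepsilon'$. For these, (8) and Lemma 1(a) show that $Y_{t_j}<S_{t_j}-\sqrt\lambda$ with probability $1-o(1)$, uniformly in $j$. Thus $m_{\rm full}(r)\ge\varepsilon'>\varepsilon$, and $r_{\rm full}=g$.

**Lower bound without feedback.** Draw the $\psi_j$ as independent, uniformly random maps. Posteriors are always computed given the maps, while probabilities for now also average over them. Fix $\varepsilon'\in(0,1)$ and $0<r<r'<G(\varepsilon')$. Consider $j\ge2$ with $\varepsilon_j\le\varepsilon'$, and write $K=(K_1,\dots,K_{j-1})$.

For a possible value $K'$ of $K$, the $p$-values of the first $j-1$ blocks have density
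$$L(K')=\prod_{i<j}f(p_{t_i(K')}).$$
Let $\bar L$ be the average of $L(K')$ over $K'$. The posterior mass of $K'$ is $w(K')=2^{-A_j}L(K')/\bar L$.

Since $\bar L$ is the marginal density of these $p$-values on a unit cube, $\mathbb P(\bar L\le e^{-\lambda})\le e^{-\lambda}$. Also, $\log L(K)$ is normal with mean $(j-1)r\lambda$ and variance $2(j-1)r\lambda$. By Chebyshev's inequality,
$$\mathbb P\{\log L(K)>(j-1)r'\lambda\}\le\frac{2r}{(r'-r)^2\lambda}.$$
Outside these two events, (7) gives
$$\log w(K)\le\lambda-(j-1)\big\{(G(\varepsilon')-r')\lambda-\log2\big\}.$$
For large $n$ and $j\ge j_0:=1+4/(G(\varepsilon')-r')$, this implies $w(K)\le e^{-\lambda}\le2^{-d_j}$.

Next,
$$\nu_j(\{t_j\})=2^{-a_j}\Big[w(K)+\sum_{K'\ne K}w(K')\,\mathbb I\{\psi_j(K')=\psi_j(K)\}\Big].$$
The map $\psi_j$ is independent of $(w,K)$, so the sum has mean at most $2^{a_j-d_j}$. By Markov's inequality,
$$\nu_j(\{t_j\})\le2e^{\sqrt\lambda}\,2^{-d_j}$$
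with probability $1-o(1)$. By (8), it follows that $S_{t_j}/\lambda\ge G(\varepsilon')-o(1)$ with probability $1-o(1)$. Both error terms are uniform over $j\ge j_0$ with $\varepsilon_j\le\varepsilon'$. Since $k\to\infty$, the quantity
$$e_n(\psi;r,\varepsilon')=\frac1k\sum_{j:\,\varepsilon_j\le\varepsilon'}\mathbb P\big(Y_{t_j}\ge S_{t_j}-\sqrt\lambda\ \big|\ \psi\big)\in[0,1]$$
has mean tending to zero.

It remains to fix the maps. Enumerate the rational pairs $(r_i,\varepsilon_i')$ with $\varepsilon_i'\in(0,1)$ and $0<r_i<G(\varepsilon_i')$. By dominated convergence, the mean of $\sum_i2^{-i}e_n(\psi;r_i,\varepsilon'_i)$ tends to zero. For each $n$, choose maps for which this sum is at most its mean.

Then $e_n\to0$ for every pair, and Theorem 2(a) gives $m_{\rm none}(r_i)\ge\varepsilon_i'$ for every $i$. Right-continuity of $G$ now gives $r_{\rm none}\ge G$. ∎

### A.7 Proof of Theorem 4

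Let $\Gamma$ be the grid of points $\mu_0+iT^{-2}$ in $[\mu_0,T]$, so that $\log|\Gamma|\le3\Lambda$. Changing $\mu$ by at most $T^{-2}$ changes the law of the data by at most $T^{-3/2}$ in total variation. It therefore changes any expected number of discoveries by at most $1$. The claim is trivial when $\theta=0$. So it suffices to treat the finite set of triples $(x,\theta,\mu)$ with $\theta\ne0$ and $\mu\in\Gamma$.

Fix any prior on this set, and put $k=\mathbb E|\theta|$. Define $\mathbb P_*$ and $q^{\rm none}$ under this prior, so that $q^{\rm none}$ does not use $\mu$. Let $S$ be the surprisal of the conditional probability of $\theta_t=1$ given both $\mu$ and the history of the bandit procedure.

Apply Theorem 2(a) to the bandit procedure, conditionally on $\mu$ and with $\tau=1+\log\mu_0$. Apply Theorem 1(b) to FAI with forecasts $q^{\rm none}$, and let $D'$ refer to this procedure. Averaging over the prior gives
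$$\frac{\mathbb E[D-D']}k\le\mathbb P_*(S-\tau\le Y<S^{\rm none}+\log c)+\frac2{\mu_0}+\frac6\Lambda.\tag{9}$$

Now use Lemma 3 with $\eta=1/2$. The messages are $\mu$, received at the start, and the labels of the rejected hypotheses. Code each message uniformly. By (1), $\mathbb E\ell\le3\Lambda+3k\log2$, so
$$\mathbb E_*(Y\wedge S^{\rm none}-S)_+\le13+6\Lambda/k.\tag{10}$$

Under $\mathbb P_*$, given $(\mu,S,S^{\rm none})$, the evidence $Y$ has the law in Lemma 1. On the event in (9), $Y$ lies in one of the intervals
$$[S-\tau,S],\qquad(S,S^{\rm none}],\qquad(S^{\rm none},S^{\rm none}+\log c).$$
Apply Lemma 1(b), using the density bound $1/\mu_0$ on the first and third intervals. On the second, use the bound $\kappa\,\mathbb P(Y>y)$ and the identity
$$\int_s^{s'}\mathbb P(Y>y)\,dy=\mathbb E(Y\wedge s'-s)_+,\qquad s\le s'.$$
With (10), this bounds the probability in (9) by
$$\frac{3+\tau+\log c}{\mu_0}+\kappa\Big(13+\frac{6\Lambda}k\Big).$$

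Put $\gamma=\log(c\mu_0)/\mu_0+1/\Lambda$. We have shown that there is a universal $C_1$ such that every prior admits a valid procedure without feedback satisfying
$$\mathbb E\big[D-D'-C_1\gamma|\theta|-C_1\Lambda\big]\le0.$$
As the procedure without feedback varies, the bracketed vectors form a bounded convex set. By Lemma 2, one such procedure makes the bracket at most $1$ for every triple. Enlarging the constant completes the proof. ∎

### A.8 Proof of Theorem 5

**The inequality.** Take $r>r_{\rm audit}(\varepsilon)$ and $\Delta>b\varepsilon/\varepsilon'$. It suffices to show that $m_{\rm none}(r+\Delta)\le\varepsilon'$. By Lemma 2, we may work with an arbitrary sequence $\pi_n\in\mathcal P_n$. Choose valid audit procedures within budget whose miss rates $m_n$, under $\pi_n$ at strength $r$, satisfy $\limsup_nm_n\le\varepsilon$.

Let the data $Z_t$ have strength $r+\Delta$. Put $\omega=r/(r+\Delta)$, add independent standard normal variables $N_t$ to the seed, and define
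$$Z_t'=\sqrt\omega\,Z_t+\sqrt{1-\omega}\,N_t,\qquad Z_t''=\sqrt{1-\omega}\,Z_t-\sqrt\omega\,N_t.$$
Given the pattern, these are independent Gaussian streams of strengths $r$ and $\Delta$. Write $p'$ and $p''$ for their $p$-values.

Run the audit procedure on $p'$. Let $S$ be the surprisal of the conditional probability of $\theta_t=1$ given its own history. For each fixed $\zeta\in(0,\Delta)$, Theorem 2(a) with $\tau=\sqrt\lambda$ and Lemma 1(a) give
$$\mathbb P_*\{S>(r+\zeta)\lambda\}\le m_n+o(1).\tag{11}$$

Code a requested label $\theta_j$ uniformly if $\delta_j=1$, and by $\beta(1/B,p_j'')$ if $\delta_j=0$. Given the pattern, $p''$ is independent of the whole run. In expectation there are at most $3k$ rejections, at most $Bk$ requested nulls, and $km_n$ missed non-nulls. Let $Y''$ denote non-null evidence at strength $\Delta$. Then (4) gives
$$\mathbb E\ell/k\le3\log2+2/\eta+m_n\big\{\log2+(1+\eta)\,\mathbb E(\log B-Y'')_+\big\}.$$
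Take $\eta=\lambda^{-1/2}$ and apply Lemma 3 to the original stream. We obtain
$$\lambda^{-1}\,\mathbb E_*(Y\wedge S^{\rm none}-S)_+\le m_n(b-\Delta)_++o(1).$$

Let $\mathcal E_n=\{Y<S^{\rm none}+\log c\}$. On $\mathcal E_n\cap\{S\le(r+\zeta)\lambda\}$, we have $Y\wedge S^{\rm none}-S\ge Y-\log c-(r+\zeta)\lambda$. Since $Y/\lambda\to r+\Delta$ in $L^1$, (11) yields
$$(\Delta-\zeta)\{\mathbb P_*(\mathcal E_n)-m_n\}\le m_n(b-\Delta)_++o(1).$$
Let $n\to\infty$ and then $\zeta\downarrow0$. By Theorem 2(b),
$$m_{\rm none}(r+\Delta)\le\varepsilon\max\{1,b/\Delta\}\le\varepsilon'.$$

**Sharpness.** Use the construction of Appendix A.6 with $T_n\to\infty$, $k_n=\lceil\log T_n\rceil$ and
$$g(u)=a+b\,\mathbb I\{u<\varepsilon\},\qquad G(u)=a+b\min\{1,\varepsilon/u\}.$$
Here $G$ is the running average of $g$. So $r_{\rm none}(\varepsilon')=a+b\varepsilon/\varepsilon'$ for $\varepsilon'\ge\varepsilon$, and $r_{\rm audit}(\varepsilon)\ge r_{\rm full}(\varepsilon)=a$.

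For the reverse bound, request every label in the blocks whose $p$-value is at most $e^{-a\lambda}$. The blocks have total length at most $ke^{(a+b)\lambda}$, so this respects the budget $B=1+e^{b\lambda}$. Run the full-feedback FAI rule of Appendix A.6, treating unrequested labels as $0$. It is valid by Theorem 1.

At strength $r>a$, the probability that some non-null goes unrequested is at most $k\exp\{-(\sqrt r-\sqrt a)^2\lambda\}$, which tends to zero. Outside that event the rule acts exactly as it does with full feedback. Hence $r_{\rm audit}(\varepsilon)=a$. ∎
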